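# A four moment theorem for sample covariance matrices with arbitrary dispersions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B=n^{-1}TXX^\top T^\top$, where $X$ is a $p\times n$ matrix of real i.i.d. standardized entries with finite moments of all orders. We prove that the first four moments of the entries determine, up to an error $O(n^{-c})$, the joint distribution function of any $n^c$ of the largest $n-n^{1-c}$ eigenvalues of $B$. Here $c>0$ is an absolute constant, and the bound is uniform over all dimensions $p$ and all real matrices $T$. The population spectrum need not be bounded, separated or regular. For the largest $n^{1-\varepsilon}$ eigenvalues the third moment plays no role. Under additional delocalization and decay conditions on $T$, neither does the fourth.

## 1 Introduction

Let $X$ be a $p\times n$ matrix with i.i.d. standardized entries and let $T$ be a deterministic $p\times p$ matrix. The columns of $TX$ form a sample with population covariance matrix $\Sigma=TT^\top$ and sample covariance matrix $B=n^{-1}TXX^\top T^\top$. Many procedures of multivariate analysis are based on the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $B$. To use them with non-Gaussian data, one must know how the law of these eigenvalues depends on the law of the entries.

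Bai and Silverstein [1] proved a central limit theorem for the linear spectral statistics (LSS) $\sum_jf(\lambda_j)$ when $\Sigma$ is bounded. Liu, Bai, Hu and Song [15] considered populations with $M=o(n)$ diverging spikes. They split an LSS into a spiked part $\sum_{j\le M}f(\lambda_j)$ and a bulk part. The spiked part is handled through the generalized four moment theorem of Jiang and Bai [12], which concerns separated clusters of spikes. In the subsequent journal article [16], $M$ is fixed. This leaves open how the eigenvalues behave when the spikes are numerous and not separated. The question arises in several settings.

- **Models with many factors.** A sample spike has relative fluctuations of order $n^{-1/2}$. Many more than $\sqrt n$ spikes of comparable size cannot be separated on that scale.
- **Power-law spectra.** If the eigenvalues of $\Sigma$ decay polynomially, nothing marks where the spikes end and the bulk begins.
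- **Roy's largest root test.** Its power function ranges over subcritical, critical and diverging alternatives, so one wants an approximation that is uniform in $\Sigma$.

For $\Sigma=I$, the four moment theorem is due to Tao and Vu [25]; see also [20]. Bounded-rank perturbations of the identity are treated in [4], and regular edges of bounded populations in [3, 13, 14]. The recent papers [6, 11, 17] allow dependent coordinates, still for bounded $\Sigma$ and regular parts of the spectrum. Limit laws for separated diverging spikes are known for $o(n^{1/6})$ spikes [5] and for slightly fewer than $\sqrt n$ spikes [9]. Cheng [7], building on [8], gives dimension-free deterministic equivalents, but on scales far above the eigenvalue spacing.

We prove a four moment theorem with no assumption on $p$ or $T$. It compares distribution functions directly, so its statement involves no centering, scaling or limiting spectral distribution. It covers isolated spikes, crowded spikes, edges, cusps and the bulk together. Only the indices above $n-n^{1-c}$ are left out. To our knowledge, no earlier comparison theorem is uniform over all populations, even for $\lambda_1$.

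The proof has three parts. First, we obtain resolvent estimates that are uniform in $T$, by starting from a very large sample and deleting observations one at a time. Each deletion shifts the Stieltjes transform $m$ by about $m'/m$, the quantity that measures the effect of one diverging spike in [15, Lemma 5.2]. Moving the spectral parameter to cancel such a drift is the method of characteristics [23], and paths indexed by the sample size appear in [7, 8]. We control the errors along the path by exchangeability, which removes the need for regularity conditions. Second, we carry out a Green function comparison in the spirit of [10]. Third, we prove an anti-concentration estimate, again uniform in $T$, which removes the smoothing.

Section 2 lists the notation and assumptions, and Section 3 states the results. Section 4 gives examples. All proofs are in Section 5.

## 2 Notations and assumptions

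We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_a$ for a coordinate vector and $d_{TV}$ for total variation distance. The matrix $T$ is real, deterministic and $p\times p$. Put
$$A=T^\top T=U\operatorname{diag}(\alpha_1,\dots,\alpha_p)U^\top,\qquad \alpha_1\ge\dots\ge\alpha_p\ge0,$$
with $U$ orthogonal. The $\alpha_l$ are the eigenvalues of $\Sigma$. The first $L$ columns of $U$ form the matrix $U_L$. We set $\alpha_j=\lambda_j=0$ for $j>p$, and $N(t)=\#\{j:\lambda_j>t\}$.

We compare two data matrices $X$ and $\tilde X$ with the same $n$, $p$ and $T$. A tilde marks quantities built from $\tilde X$.

**Assumption 1.** The entries of $X$ and $\tilde X$ are i.i.d. copies of real random variables $x$ and $\tilde x$, respectively. Both have mean $0$, variance $1$ and finite moments of all orders. Their laws do not depend on $n$.

The next assumption is used only in Theorem 3.2(ii). It involves an integer $M$ and an exponent $\varepsilon>0$.

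**Assumption 2.** For some $L$ with $M\le L\le p$,
$$\max_a\|U_L^\top e_a\|^2\le n^{-\varepsilon},\qquad \alpha_{L+1}\le n^{-\varepsilon}\alpha_M,\qquad \sum_{l>L}\alpha_l^2\le n^{1-\varepsilon}\alpha_M^2 .$$

**Remark 2.1.** Assumption 2 requires no gap between consecutive eigenvalues, because $L$ may be much larger than $M$.

## 3 Main results

For positive integers $M$ and $r$, define
$$\mathcal D(M,r)=\sup_{t_1,\dots,t_r>0}d_{TV}\Big(\big(N(t_s)\wedge M\big)_{s\le r},\ \big(\tilde N(t_s)\wedge M\big)_{s\le r}\Big).$$

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 1 holds, $\mathbb Ex^3=\mathbb E\tilde x^3$ and $\mathbb Ex^4=\mathbb E\tilde x^4$. Then for all $n$, $p$ and $T$, all $M\le n-n^{1-c}$ and all $r\le n^c$,*
$$\mathcal D(M,r)\le Cn^{-c}.$$
*The constant $C$ depends only on the laws of $x$ and $\tilde x$.*

**Theorem 3.2.** *For each $\varepsilon\in(0,1/2]$ there is $c=c(\varepsilon)>0$ with the following property. Suppose that Assumption 1 holds, that $M\le n^{1-\varepsilon}$, and that either*

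*(i) $\mathbb Ex^4=\mathbb E\tilde x^4$, with $p$ and $T$ arbitrary; or*

*(ii) Assumption 2 holds.*

*Then $\mathcal D(M,r)\le Cn^{-c}$ for all $r\le n^c$. The constant $C$ depends only on $\varepsilon$ and the laws of $x$ and $\tilde x$.*

**Corollary 3.3.** *Under the conditions of either theorem, for all $i_1,\dots,i_r\le M$,*
$$\sup_{t_1,\dots,t_r\in\mathbb R}\big|\mathbb P(\lambda_{i_1}\le t_1,\dots,\lambda_{i_r}\le t_r)-\mathbb P(\tilde\lambda_{i_1}\le t_1,\dots,\tilde\lambda_{i_r}\le t_r)\big|\le Cn^{-c}.$$
*For every step kernel $f=\sum_{s\le r}a_s\mathbf 1_{(t_s,\infty)}$ with all $t_s>0$, the laws of $\sum_{j\le M}f(\lambda_j)$ and $\sum_{j\le M}f(\tilde\lambda_j)$ are within $Cn^{-c}$ in total variation.*

Indeed, $\lambda_i\le t$ is equivalent to $N(t)\wedge M<i$, and $\sum_{j\le M}f(\lambda_j)=\sum_sa_s(N(t_s)\wedge M)$. Thresholds equal to $0$ follow by right continuity, and negative ones are trivial.

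**Remark 3.4.** If $p\le n-n^{1-c}$, Theorem 3.1 covers every eigenvalue of $B$. Taking $M=1$ in Theorem 3.2(i) shows that the power function of Roy's test depends on the entry law only through its kurtosis, up to $O(n^{-c})$, uniformly over all alternatives and dimensions.

**Remark 3.5.** The theorems compare laws and do not identify limits, which need not exist in this generality. We assume all moments, whereas [15] assumes four. We do not treat indices above $n-n^{1-c}$, and we do not know whether Theorem 3.1 needs the third moment condition. The exponent $c$ has not been optimized.

## 4 Examples

**(1) Many spikes.** As in [15], let $p=O(n)$ and $\alpha_{M+1}=O(1)$. Suppose that $M\le n^{1-\varepsilon}$, $\alpha_M\ge n^\varepsilon$ and $\max_a\|U_M^\top e_a\|^2\le n^{-\varepsilon}$. For large $n$, Assumption 2 holds with $L=M$ and exponent $\varepsilon/2$. In the sense of Corollary 3.3, the sample spikes then behave as they do for Gaussian data. The multiplicities and gaps of the population spikes are unrestricted.

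**(2) Power laws.** Let $\alpha_l=l^{-b}$ with $b>1/2$. The relative gaps fall below $n^{-1/2}$ once $l\gg\sqrt n$, but Theorems 3.1 and 3.2(i) apply for every $p$ and $U$. Suppose also that $p\ge n$, that the entries of $U$ are $O(p^{-1/2})$, and that $M\le n^{1-2\varepsilon}$. Then Assumption 2 holds for large $n$, with $L=\lfloor n^{1-\varepsilon}\rfloor$ and exponent $\varepsilon/2$.

**(3) The fourth moment is needed.** If $p=1$ and $T=1$, then $\sqrt n(\lambda_1-1)$ converges to a centered normal law with variance $\mathbb Ex^4-1$. Hence the fourth moment condition cannot be dropped from Theorem 3.1 or Theorem 3.2(i).

## 5 Technical proofs

### 5.1 Definitions and lemmas

In this section the columns $x_1,\dots,x_k$ of $X$ are i.i.d. Their law is either that of a column in Assumption 1 or a mixture of two such laws. Unless stated otherwise, $k=n$ and $n$ is large.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_Dk^{-D}$ for every $D$. We write $\xi\prec y$, or $\xi=O_\prec(y)$, if $|\xi|\le k^\iota y$ w.o.p. for every $\iota>0$. Constants may depend on the entry laws and on fixed exponents. They never depend on $p$, $T$, the spectral parameter or the mixing weight.

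For a deterministic complex matrix $S$, $i\ne j$ and $q\ge2$, Lemma B.26 of [2] gives the first of the following bounds, and the other two follow from it:
$$\|x_j^\top Sx_j-\operatorname{tr}S\|_{L^q}+\big\|\|Sx_j\|\big\|_{L^q}+\|x_i^\top Sx_j\|_{L^q}\le C_q\|S\|_F.\tag{5.1}$$
Both $\|Sx_j\|$ and $|x_i^\top Sx_j|$ have second moment $\|S\|_F^2$. By the Paley–Zygmund inequality, each is at least $\|S\|_F/2$ with probability bounded away from zero.

**Resolvents.** Let $K=X^\top AX$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$. For $k=n$ we have $\mu_j=n\lambda_j$. For $z=E+i\eta\in\mathbb C^+$, put
$$G=(K-z)^{-1},\qquad m=\operatorname{tr}G,\qquad W=AX,\qquad Q=A-WGW^\top.$$
If $A$ is invertible, then
$$\begin{pmatrix}-A^{-1}&X\\X^\top&-z\end{pmatrix}^{-1}=\begin{pmatrix}-Q&WG\\GW^\top&G\end{pmatrix}.\tag{5.2}$$
The identities that we derive from (5.2) extend to all $A$ by continuity. Let $X_I$ consist of the columns indexed by $I$, and let a superscript $(I)$ mean that these columns are deleted. Block inversion gives
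$$G_{II}^{-1}=X_I^\top Q^{(I)}X_I-z,\quad (WG)_{\cdot I}=Q^{(I)}X_IG_{II},\quad Q^{(I)}-Q=Q^{(I)}X_IG_{II}X_I^\top Q^{(I)}.\tag{5.3}$$
With $h_j=-1/G_{jj}=z-x_j^\top Q^{(j)}x_j$, we also have
$$m-m^{(j)}=-\frac{h_j'}{h_j},\qquad G_{ii}-G^{(j)}_{ii}=\frac{G_{ij}^2}{G_{jj}},\qquad Q^{(j)}-Q=\frac{WGe_je_j^\top GW^\top}{G_{jj}}.\tag{5.4}$$
The Ward identity $\operatorname{Im}G=\eta GG^*$ gives $-\operatorname{Im}Q=\eta WGG^*W^\top$. Hence
$$\|Q'\|_F\le\|WGG^*W^\top\|_F\le\|Q\|_F/\eta.$$
Every analytic map $\varphi:\mathbb C^+\to\mathbb C^+$ satisfies $|\varphi'|\le\operatorname{Im}\varphi/\eta$. In particular, $|m-m^{(j)}|\le1/\eta$.

**Deterministic quantities.** For $z\in\mathbb C^+$, the Marchenko–Pastur equation
$$z=nw+\sum_l\frac{\alpha_lw}{w-\alpha_l}\tag{5.5}$$
has a unique solution $w=w(z)\in\mathbb C^+$, and $-1/w$ is the Stieltjes transform of a measure of mass $n$ [22]. Define
$$f_l=\frac{\alpha_l}{w-\alpha_l},\quad \kappa=\sum_l|f_l|^2,\quad d=n-\kappa,\quad \theta=\frac{\operatorname{Im}w}{|w|},\quad \ell=\eta\operatorname{Im}\Big(-\frac1w\Big).$$
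The imaginary part of (5.5) and the inequality $|w-\alpha_l|\ge\theta\alpha_l$ give
$$\eta=d\operatorname{Im}w,\qquad \ell=d\theta^2=\frac{\eta^2}{d|w|^2},\qquad \ell\le d\le n,\qquad |f_l|\le\theta^{-1}.$$
The measure has no atom at any $E>0$, because $w\to0$ forces $z\to0$. So for $E>0$, the function $\eta\mapsto\ell(E+i\eta)$ increases continuously from $0$ to $n$.

Let hats denote the same quantities at a second point $\hat z$. Subtracting the two equations (5.5) yields
$$\operatorname{Re}\frac{z-\hat z}{w-\hat w}=\frac{d+\hat d}2+\frac12\sum_l\big|f_l-\overline{\hat f_l}\big|^2\ \ge\ \frac{\hat d}2+\frac12\sum_l(\operatorname{Im}f_l)^2.\tag{5.6}$$

Put $Q_0=wA(w-A)^{-1}$. For a deterministic real orthogonal projection $\Pi$, put $\kappa_\Pi=\operatorname{tr}(\Pi A^2|w-A|^{-2})$. Then $-\operatorname{Im}\operatorname{tr}\Pi Q_0=\kappa_\Pi\operatorname{Im}w$. We use the Hilbert norm $\|S\|_\circ=(\|S\|_F^2+|\operatorname{tr}S|^2)^{1/2}$, which is at most $\sqrt2$ times the trace norm.

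**Lemma 5.1.** *For deterministic real matrices $S$ of compatible sizes,*
$$\|SXX^\top S^\top-nSS^\top\|\prec\sqrt n\|S\|\|S\|_F+\|S\|_F^2,$$
$$\|X^\top SX-(\operatorname{tr}S)I\|\prec\sqrt n\|S\|_F+n\|S\|.$$

*Proof.* For independent vectors $y_1,\dots,y_n$, let $v=\|\sum_j\mathbb Ey_jy_j^\top\|$ and $b=\|\max_j\|y_j\|\|_{L^{2q}}$. Rudelson's inequality [19, 21] bounds the $L^q$ norm of $\|\sum_j(y_jy_j^\top-\mathbb Ey_jy_j^\top)\|$ by $C_q(b\sqrt{v\log n}+b^2\log n)$. The dimension does not enter, since after symmetrization one works in the span of the $y_j$.

Taking $y_j=Sx_j$ and using (5.1) proves the first bound. It also shows that $\|SX\|$ is at most $n^{o(1)}(\sqrt n\|S\|+\|S\|_F)$ in every $L^q$.

The diagonal of $X^\top SX$ is controlled by (5.1). By decoupling, the norm of its off-diagonal part is bounded in $L^q$ by that of $4X^\top SX'$, where $X'$ is an independent copy of $X$. Apply the preceding bound first to $X$ and then to $X'$. ∎

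Fix $\gamma>0$, and let $g\ne0$ and $\sigma\le k^{-\gamma}$ be deterministic. We call the sample *$(g,\sigma)$-regular at $z$* if
$$\frac1k\sum_j|G_{jj}/g-1|\le k^{-\gamma},\qquad \sum_{i\ne j}|G_{ij}|^2\le k^2\sigma^2|g|^2.$$
The next lemma bounds $Q$ without reference to $A$. This is the source of the uniformity in $T$.

**Lemma 5.2.** *W.o.p., if the sample is $(g,\sigma)$-regular at $z$, then*
$$|g|\|Q\|_F\prec\sigma,\qquad |g(z-\operatorname{tr}Q)+1|\le\tfrac12,\qquad |g|^2\|Q\Pi\|_F^2\prec k^{-1}\|GW^\top\Pi\|_F^2.$$

*Proof.* Fix $\iota<\gamma/10$, and let $b=2\lceil k^\iota\rceil$ and $I=\{1,\dots,b\}$. Let $\Omega$ be the event of regularity. Let $\Omega'\subset\Omega$ be the event on which, in addition,
$$\sum_{j\in I}|G_{jj}/g-1|\le6bk^{-\gamma},\qquad \sum_{i\ne j\in I}|G_{ij}|^2\le6b^2\sigma^2|g|^2,$$
$$\|(GW^\top\Pi)_{I\cdot}\|_F^2\le\frac{6b}k\|GW^\top\Pi\|_F^2.$$
Given the unordered sample, $I$ acts as a uniformly chosen subset. By Markov's inequality, $\Omega'$ has conditional probability at least $1/2$ on $\Omega$. Thus $\mathbb P(\Omega\cap\mathcal B)\le2\mathbb P(\Omega'\cap\mathcal B)$ for every permutation-invariant event $\mathcal B$. The conclusions of the lemma are permutation invariant, so it suffices to prove them w.o.p. on $\Omega'$.

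On $\Omega'$ we have $\|gG_{II}^{-1}-I_b\|=o(1)$, and the off-diagonal entries of $G_{II}^{-1}$ are $O(b\sigma/|g|)$. By (5.3), for distinct $i,j\in I$,
$$|x_i^\top Q^{(I)}x_j|\le\frac{Cb\sigma}{|g|},\qquad \|\Pi Q^{(I)}x_j\|^2\le\frac{Cb}{k|g|^2}\|GW^\top\Pi\|_F^2.$$
The matrix $Q^{(I)}$ is independent of $X_I$. By the Paley–Zygmund bound, outside an event of probability $Ce^{-cb}$, one of $b/2$ disjoint pairs has $|x_i^\top Q^{(I)}x_j|\ge\|Q^{(I)}\|_F/2$, and some $j\in I$ has $\|\Pi Q^{(I)}x_j\|\ge\|Q^{(I)}\Pi\|_F/2$. This gives the first and third claims for $Q^{(I)}$ in place of $Q$, with a loss of $Cb$. Applying (5.1) to a diagonal entry of $G_{II}^{-1}$ gives $g(z-\operatorname{tr}Q^{(I)})=-1+o(1)$.

By (5.1) and (5.3), the trace norm of $Q^{(I)}-Q$ is $O_\prec(b^2\sigma\|Q^{(I)}\|_F)$, and $\|(Q^{(I)}-Q)\Pi\|_F\prec b^2\sigma\|Q^{(I)}\Pi\|_F$. Since $b^2\sigma\le k^{-\gamma/2}$, the three bounds pass to $Q$. As $\iota$ can be arbitrarily small, the lemma follows. ∎

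**Lemma 5.3.** *Put $u_j=kG_{jj}/m-1$ and $\Delta_j=m-m^{(j)}-m'/m$. W.o.p., if the sample and all its subsamples of size $k-1$ are $(g,\sigma)$-regular at $z$, then for all $j$ we have $|G_{jj}|\asymp|g|$, $\|Q^{(j)}\Pi\|_F\le2\|Q\Pi\|_F$, and*
$$u_j\prec\sigma,\qquad \Delta_j\prec\frac\sigma\eta,\qquad \frac1k\sum_j\Delta_j\prec\frac{\sigma^2}\eta,\qquad \|\Pi WGe_j\|^2\prec\frac1k\|GW^\top\Pi\|_F^2.\tag{5.7}$$

*Proof.* Apply Lemma 5.2 to each subsample. With (5.1) and the bound on $Q'$, it gives
$$h_j=z-\operatorname{tr}Q^{(j)}+O_\prec(\sigma/|g|),\qquad h_j'=1-\operatorname{tr}(Q^{(j)})'+O_\prec\big(\sigma/(|g|\eta)\big).$$
In particular $|G_{jj}|\asymp|g|$. Next,
$$\operatorname{tr}Q^{(j)}-\operatorname{tr}Q=G_{jj}\,x_j^\top(Q^{(j)})^2x_j\prec\sigma^2/|g|,$$
and the derivative of this expression is $O_\prec(\sigma^2/(|g|\eta))$.

The function $h=z-\operatorname{tr}Q$ does not depend on $j$ and maps $\mathbb C^+$ to itself. We have shown that $h_j/h=1+O_\prec(\sigma)$ and $h_j'/h_j=h'/h+O_\prec(\sigma/\eta)$. The first relation gives $u_j\prec\sigma$.

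By (5.4), $\sum_jG_{jj}(m-m^{(j)})=m'$, which is the exact identity
$$\sum_j(1+u_j)\Delta_j=0.$$
The $\Delta_j$ differ from one another by $O_\prec(\sigma/\eta)$, and $\sum_ju_j=0$. Hence $\Delta_j\prec\sigma/\eta$, and $\sum_j\Delta_j=-\sum_ju_j\Delta_j\prec k\sigma^2/\eta$.

Finally, (5.3) gives $\|(Q^{(j)}-Q)\Pi\|_F\prec\sigma\|Q^{(j)}\Pi\|_F$ and $\|\Pi WGe_j\|\prec|g|\|Q^{(j)}\Pi\|_F$. Lemma 5.2 for the full sample completes the proof. ∎

From now on, $\delta\in(0,1/10]$ is fixed.

**Lemma 5.4.** *Let $\ell(z)\ge n^\delta$. Then $m+1/w\prec1/\eta$. Moreover, w.o.p.,*
$$\|\Pi(Q-Q_0)\Pi\|_\circ\le2\kappa_\Pi\operatorname{Im}w,\qquad \|GW^\top\Pi\|_F^2\le\frac{3\kappa_\Pi}d,$$
$$\|Q\Pi\|_F^2\prec\frac{n|w|^2\kappa_\Pi}d,\qquad |z-\operatorname{tr}Q-nw|\le\frac{n|w|}2.$$
*These four bounds also hold, with the same $z$ and $w$, after the last column is deleted.*

*Proof.* If $\kappa_\Pi=0$, then $A\Pi=0$ and the claims involving $\Pi$ are trivial. In that case we omit $R_k$ below.

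*Step 1: the path.* Extend the sample to an infinite i.i.d. sequence, and fix $\iota<\delta/10$. The numbers $w,\kappa,d,\ell$ keep their values at $z$ for sample size $n$. For $k\ge n$, put
$$z_k=z+(k-n)w,\quad d_k=k-\kappa,\quad \eta_k=\operatorname{Im}z_k=d_k\operatorname{Im}w,\quad \sigma_k^2=\frac n{kd_k},\quad \tau_k=\frac{|w|}{\eta_k}.$$
Since $d_k\ge kd/n$,
$$\frac1k\le\frac1{d_k}\le\tau_k\le\frac{\sigma_k}{\sqrt\ell},\qquad \sigma_k^2\le\frac1{d_k}\le k^{-\delta},\qquad \sum_{l>k}l^{2\iota}\sigma_l^2\le Cn^{3\iota}\sqrt{\frac nk}.\tag{5.8}$$
Using the first $k$ columns, define $\omega=-1/m$, $g=-1/(kw)$ and
$$Y_k=\frac{\omega(z_k)-w}{|w|\tau_k},\qquad R_k=\frac{\Pi(Q(z_k)-Q_0)\Pi}{\kappa_\Pi\operatorname{Im}w},\qquad D_k=\frac1k\sum_j|G_{jj}(z_k)/g-1|.$$
Let $\Omega_k=\{|Y_k|\le\sqrt\ell,\ \|R_k\|_\circ\le1,\ D_k\le k^{-\delta/4}\}$.

Let $k\to\infty$ with $n,p,T,z$ fixed. Almost surely $XX^\top/k\to I$, and $z_k=kw+O(1)$. Therefore
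$$Q(z_k)=z_kT^\top(z_k-TXX^\top T^\top)^{-1}T\to Q_0,\qquad z_k\Big(m(z_k)+\frac1w\Big)=\sum_{l\le p}\Big(\frac{\mu_l}{\mu_l-z_k}+f_l\Big)\to0.$$
Also $z_kG=-I+KG$, where $KG$ has bounded trace norm, so $D_k=O(1/k)$. We can thus choose $k_0>n$ such that, with probability at least $1-e^{-n}$, the event $\Omega_{k_0}$ holds with $|Y_{k_0}|\le1$ and $\|R_{k_0}\|_\circ\le1/2$. No estimate below depends on $k_0$.

*Step 2: regularity.* Work on $\Omega_k$, and write $\sigma=\sigma_k$ and $\tau=\tau_k$. Let $\zeta$ lie on the segment from $z_k$ to $z_k-w$. Then $|t-\zeta|=(1+O(\tau))|t-z_k|$ for all real $t$.

The Nevanlinna representation of $\omega$ has linear term $\zeta/k$ and a positive measure $\nu$. Hence
$$\beta(\zeta):=\frac{\operatorname{Im}\omega(\zeta)}{\operatorname{Im}\zeta}-\frac1k=\int\frac{\nu(dt)}{|t-\zeta|^2}.$$
We have $\beta(z_k)=\kappa/(kd_k)+O(|Y_k|\tau^2)$ and $\beta(\zeta)=(1+O(\tau))\beta(z_k)$. It follows from (5.8) that on the segment
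$$\beta\le C\sigma^2,\qquad |\omega'|\le\frac1k+\beta\le\frac1{d_k}+\frac{C\sigma^2}{\sqrt\ell},\qquad |\omega''|\le\frac{C\sigma^2}{\eta_k},\qquad |\omega-w|\le C\sigma|w|.\tag{5.9}$$
By the Ward identity and Cauchy–Schwarz,
$$\sum_{i\ne j}|G_{ij}|^2\le\frac{\operatorname{Im}m}{\operatorname{Im}\zeta}-\frac{|m|^2}k=|m|^2\beta.$$
Deleting one column changes $\omega$ by $O(|w|^2/\eta_k)$, so it increases $\beta$ by at most $C\tau^2$.

For the diagonal entries, the resolvent identity and (5.4) give
$$\sum_j|G_{jj}(\zeta)-G_{jj}(z_k)|\le C|w|\|G(z_k)\|_F^2\le\frac C{|w|d_k},\qquad \sum_{i\ne j}|G_{ii}(\zeta)-G_{ii}^{(j)}(\zeta)|\le\frac{C\tau}{|w|}.\tag{5.10}$$
Thus the sample and its subsamples of size $k-1$ are $(g,C\sigma)$-regular at $\zeta$, with $\gamma=\delta/5$.

For $k>n$, let $\Omega_k'\subset\Omega_k$ be the event on which the bounds (5.7) hold at $z_{k-1}$, for all $j$, with the factor $k^\iota$. By Lemma 5.3, $\mathbb P(\Omega_k\setminus\Omega_k')\le C_Dk^{-D}$.

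*Step 3: one deletion.* Let $\mathcal F_k$ be the $\sigma$-field of events invariant under permutations of $x_1,\dots,x_k$. These $\sigma$-fields increase as $k$ decreases, and $\Omega_k'\in\mathcal F_k$. Conditional expectation given $\mathcal F_k$ averages over the choice of the deleted column. Work on $\Omega_k'$, and evaluate all quantities of the $k$-sample at $z_{k-1}$ unless indicated otherwise.

Since $m'/m=-\omega'/\omega$, we have $\omega^{(k)}=\omega/(1-\omega'+\Delta_k\omega)$. By Taylor's formula and (5.9),
$$\omega^{(k)}-w=\frac{\omega+w\omega'-w-\Delta_k\omega w}{1-\omega'+\Delta_k\omega}=\frac{\omega(z_k)-w-\Delta_k\omega w+O(|w|^2\sigma^2/\eta_k)}{1-\omega'+\Delta_k\omega}.$$
Multiply by $\eta_{k-1}/|w|^2$, and use $|\Delta_k\omega|\le Ck^\iota\sigma\tau$ and $|Y_k|\tau\le\sigma$. Subtracting from $\Delta_k$ its conditional mean, which is bounded in (5.7), we obtain
$$Y_{k-1}=\rho_kY_k+\xi_k+O(k^{2\iota}\sigma^2),\qquad \rho_k=\frac{1-1/d_k}{1-\omega'}.\tag{5.11}$$
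Here $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $|\xi_k|\le Ck^\iota\sigma$. The factor $\rho_k$ is $\mathcal F_k$-measurable, and (5.9) gives $|\rho_k|\le1+C\sigma^2/\sqrt\ell$.

We turn to $R_k$. The Ward identity and $\|R_k\|_\circ\le1$ give $\|GW^\top\Pi\|_F^2\le C\kappa_\Pi\operatorname{Im}w/\eta_k$. So for every matrix $\Theta$,
$$\|\Pi WG\Theta GW^\top\Pi\|_\circ\le C\|\Theta\|\,\kappa_\Pi\operatorname{Im}w/\eta_k.$$
By (5.4), the conditional mean of $Q^{(k)}-Q$ is $WG\Theta_1GW^\top$, where
$$\Theta_1=\operatorname{diag}\big(1/(kG_{jj})\big)=-wI+O(k^\iota\sigma|w|).$$
By the resolvent identity, $Q(z_{k-1})-Q(z_k)=WG\Theta_2GW^\top$ with $\Theta_2=wI+O(\tau|w|)$. The leading terms cancel. Bounding the fluctuation of $Q^{(k)}-Q$ by the last estimate of (5.7), we get
$$R_{k-1}=R_k+\xi_k'+O(k^\iota\sigma^2/\sqrt\ell),\qquad \mathbb E[\xi_k'\mid\mathcal F_k]=0,\qquad \|\xi_k'\|_\circ\le Ck^\iota\sigma/\sqrt\ell.\tag{5.12}$$
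Finally, $G_{jj}/g=(1+u_j)w/\omega$. With (5.10), this gives $D_{k-1}\le Ck^\iota\sigma\le(k-1)^{-\delta/4}$.

*Step 4: summation.* Run downward from $k_0$. From the first failure of $\Omega_k'$ on, set $\rho_k=1$ and $\xi_k=\xi_k'=0$. By (5.8), all products of the numbers $1+C\sigma_k^2/\sqrt\ell$ are at most $2$.

For Hilbert-valued variables with $\mathbb E[\xi\mid y]=0$ and $q\ge2$,
$$\|y+\xi\|_{L^q}^2\le\|y\|_{L^q}^2+(q-1)\|\xi\|_{L^q}^2.$$
This standard inequality holds because $t\mapsto\|y+t\xi\|_{L^q}^2$ has derivative zero at $0$ and second derivative at most $2(q-1)\|\xi\|_{L^q}^2$.

Define $H_{k_0}=0$ and $H_{k-1}=\rho_kH_k+\xi_k$. The inequality and (5.8) give $\|H_k\|_{L^q}^2\le C_qn^{3\iota}\sqrt{n/k}$. By Markov's inequality and a union bound, $\sup_k|H_k|\le n^{2\iota}$ w.o.p. In the same way, the partial sums of the $\xi_k'$ are at most $n^{2\iota}/\sqrt\ell$ w.o.p.

Therefore, as long as no $\Omega_k'$ has failed, (5.11) and (5.12) give
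$$|Y_{k-1}|\le Cn^{3\iota}\le\sqrt\ell,\qquad \|R_{k-1}\|_\circ\le\tfrac12+Cn^{3\iota}/\sqrt\ell\le1,$$
so that $\Omega_{k-1}$ holds. Sum the probabilities of $\Omega_k\setminus\Omega_k'$ over $k>n$. We conclude that w.o.p. $\Omega_n$ holds and $|Y_n|\le Cn^{3\iota}$.

This proves the bound on $m$ and, with the Ward identity, the first two of the four bounds. The other two follow from Step 2 and Lemma 5.2 at $z_n=z$. Lemmas 5.2 and 5.3 give all four after deletion of the last column, because (5.4) and (5.7) show that $\|\Pi(Q^{(n)}-Q)\Pi\|_\circ\prec\tau_n\kappa_\Pi\operatorname{Im}w$. ∎

For $E>0$, call $z=E+i\eta$ the *reference point* of $E$ if $\ell(z)=n^\delta$. By Lemma 5.4, $\eta\operatorname{Im}m(z)\le2n^\delta$ w.o.p. at this point. Put $\zeta=E+in^{-11\delta}\eta$ and
$$V(E)=(\operatorname{Im}\zeta)\operatorname{Im}m(\zeta),\qquad \mathcal N(E)=n+\frac1\pi\sum_{i\le n}\Big(\operatorname{Im}\log(\mu_i-\zeta)+\operatorname{Re}\frac{\operatorname{Im}\zeta}{\mu_i-\zeta}\Big).$$
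Since $\operatorname{arccot}t-t/(1+t^2)=O(1/(1+t^2))$ for $t\ge0$, there is an absolute constant $C_0$ such that
$$|N(E/n)-\mathcal N(E)|\le C_0V(E),\qquad V(E)\le\eta\operatorname{Im}m(z).\tag{5.13}$$
At the reference point, we also define
$$\Gamma=\theta^2+\frac1n\sum_a\big|[A(w-A)^{-1}]_{aa}\big|^2\le2.$$

**Lemma 5.5.** *Let $E_1,\dots,E_r>0$ with $r\le n^\delta$. Let $\theta_*$ and $\Gamma_*$ be the largest values of $\theta$ and $\Gamma$ at their reference points. Let $\Phi$ be a smooth function of $(\mathcal N(E_s),V(E_s))_{s\le r}$ whose partial derivatives of orders $0$ to $6$ are bounded by a constant. Under Assumption 1,*
$$|\mathbb E\Phi(X)-\mathbb E\Phi(\tilde X)|\le Cn^{C_1\delta}\Big(n^{-1/2}+|\mathbb Ex^3-\mathbb E\tilde x^3|\,\theta_*+|\mathbb Ex^4-\mathbb E\tilde x^4|\,\Gamma_*\Big),$$
*where $C_1$ is an absolute constant.*

*Proof.* In this proof, $\lesssim$ hides a factor $Cn^{C'\delta}$ with $C'$ absolute.

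Draw the columns independently from the mixture of the two column laws with weights $1-t$ and $t$. The derivative of $\mathbb E\Phi$ in $t$ is $n$ times the change in $\mathbb E\Phi$ when the last column is switched from one law to the other. We bound this change conditionally on the first $n-1$ columns. Their exceptional events are negligible because $\Phi$ is bounded.

*Step 1: three matrices.* Fix a reference point $z$, and let $S$ be any one of
$$\frac{Q^{(n)}(z)}{n|w|},\qquad \frac{Q^{(n)}(\zeta)}{n|w|},\qquad \frac{(\operatorname{Im}\zeta)\,(Q^{(n)})'(\zeta)}{n|w|}.$$
We claim that w.o.p.
$$\|S\|_F^2\lesssim\theta^2,\qquad \max_a\|Se_a\|^2\lesssim\frac1n,\qquad \sum_a|S_{aa}|^2\lesssim\frac\Gamma n,\qquad \max_{a,b}|S_{ab}|\lesssim\frac1{n\theta}.\tag{5.14}$$
Since $p$ is unrestricted, we cannot take a union bound over coordinates, so we group them. The numbers $\kappa_a=[A^2|w-A|^{-2}]_{aa}$ are at most $\theta^{-2}$, and their sum is at most $n$. Partition $\{1,\dots,p\}$ into at most $n+1$ groups $J$, each of which is a singleton or has $\kappa_J:=\sum_{a\in J}\kappa_a\le2$. Since $\kappa_a\operatorname{Im}w\le|[Q_0]_{aa}|$,
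$$\max_J\kappa_J\le2\theta^{-2},\qquad \sum_J(\theta\kappa_J)^2\le2n\Gamma.\tag{5.15}$$
Apply Lemma 5.4 to the coordinate projections onto each group and onto each union of two groups. With (5.15), $\|Q_0\|\le|w|/\theta$ and $1/d\le\theta^2$, this proves (5.14) for the first matrix.

Now let $W$ and $G=G(z)$ refer to the first $n-1$ columns. The difference of the first two matrices has the form $WG\Theta GW^\top/(n|w|)$ with $\|\Theta\|\le n^{11\delta}\eta$, and so does the third matrix. The $(a,b)$ entry of such a matrix is $\lesssim\sqrt{\pi_a\pi_b}$, where $\pi_a=\eta\|GW^\top e_a\|^2/(n|w|)$. By Lemma 5.4, $\sum_{a\in J}\pi_a\le3\theta\kappa_J/n$. Hence
$$\sum_a\pi_a\lesssim\theta,\qquad \max_a\pi_a\lesssim\frac1{n\theta},\qquad \sum_a\pi_a^2\lesssim\frac\Gamma n,$$
and (5.14) follows.

*Step 2: reduction to quadratic forms.* Denote the last column by $y$, and put $h=h_n$. Adding this column changes $m(\zeta)$ by $-h'(\zeta)/h(\zeta)$. It changes $\sum_i\log(\mu_i-\zeta)$ by $\log(-h(\zeta))$.

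Let $\chi$ be smooth, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. Let $\Psi(y)$ be the product of $\Phi$ and the factors $\chi(|h(z)|/(n|w|))$, one for each reference point. By Lemma 5.4, w.o.p. $\|Q^{(n)}(z)\|_F\le n^{1-\delta/4}|w|$ and $|z-\operatorname{tr}Q^{(n)}(z)|\ge n|w|/2$. So (5.1) shows that $\Psi=\Phi$ w.o.p. under either law of $y$.

On the support of the cutoff, the bound $|h'(\cdot)|\le|h(\cdot)|/\operatorname{Im}(\cdot)$ gives $|h(\zeta)|\ge n^{1-11\delta}|w|/8$ and $(\operatorname{Im}\zeta)|h'(\zeta)|\le|h(\zeta)|$. Thus $\Psi$ is a smooth function of $6r$ real quadratic forms $y^\top Sy$, and its partial derivatives up to order six with respect to these forms are $\lesssim1$. Here $S$ runs over the real and imaginary parts of the matrices in Step 1.

Put $c_{ab}=(\sum_SS_{ab}^2)^{1/2}$, $t_a^2=\sum_bc_{ab}^2$ and $v_a=t_a^2+c_{aa}$. By (5.14),
$$\sum_at_a^2\lesssim\theta_*^2,\qquad \max_at_a^2\lesssim\frac1n,\qquad \sum_av_a^2\lesssim\frac{\Gamma_*}n,\qquad \sum_{a,b}c_{ab}^3\lesssim\frac{\theta_*}n.\tag{5.16}$$

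*Step 3: replacement.* Suppose that $y$ has independent centered coordinates with bounded moments. Then $\|(Sy)_a\|_{L^q}\le C_qt_a$. By the chain rule, in $L^2$,
$$\partial_a^4\Psi\lesssim v_a^2,\qquad \partial_a^5\Psi\lesssim t_av_a^2,\qquad \partial_a^3\partial_b^3\Psi\lesssim t_av_at_bv_b+c_{ab}v_av_b+c_{ab}^2t_at_b+c_{ab}^3.$$
These bounds cover vectors in which a coordinate is multiplied by a number in $[0,1]$, as in the integral form of Taylor's remainder.

Replace the coordinates of $y$ one at a time, expanding to fourth order about zero. The terms of order at most two cancel. By (5.16), the remainders sum to $\lesssim n^{-3/2}$. The fourth-order terms sum to $\lesssim|\mathbb Ex^4-\mathbb E\tilde x^4|\Gamma_*/n$.

The third-order terms sum to $\frac16(\mathbb Ex^3-\mathbb E\tilde x^3)\sum_a\mathbb E\,\partial_a^3\Psi(y^a)$. Here $y^a$ is the vector at the $a$-th replacement, with its $a$-th coordinate set to zero. Since $\Psi$ is even,
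$$2\,\mathbb E\,\partial_a^3\Psi(y^a)=\mathbb E(\partial_a^3\Psi)(y^a)-\mathbb E(\partial_a^3\Psi)(-y^a).$$
The coordinates of $y^a$ and $-y^a$ have the same first two moments. A second replacement, with a third-order remainder, therefore gives
$$\sum_a|\mathbb E\,\partial_a^3\Psi(y^a)|\lesssim\Big(\sum_at_av_a\Big)^2+\Big(\sum_at_a^2\Big)^{1/2}\sum_av_a^2+\sum_at_a^4+\sum_{a,b}c_{ab}^3\lesssim\frac{\theta_*}n.$$
Multiplying by $n$ and integrating over $t$ proves the lemma. ∎

We say that an entry law has a *Gaussian component* if it is the law of $\sqrt{1-s_0}\,x'+\sqrt{s_0}\,x''$, where $s_0\in(0,1]$ and $x''$ is standard normal and independent of $x'$.

**Lemma 5.6.** *Let the entries of $X$ be as in Assumption 1 and have a Gaussian component. Let $z=E+i\eta$ be the reference point of $E>0$. Then*
$$\mathbb P\big(|\mu_i-E|\le n^{-10\delta}\eta\ \text{ for some }i\le n-n^{1-\delta}\big)\le Cn^{-2\delta}.$$

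*Proof.* Let $\mathbf u_i$ be orthonormal eigenvectors of $K$, and put $s=n^{-2\delta}|w|$.

*Step 1: a lower bound on gradients.* We show that w.o.p.
$$\|W\mathbf u_i\|^2\ge ns^2\qquad\text{whenever }i\le n-n^{1-\delta}\text{ and }|\mu_i-E|\le\eta.\tag{5.17}$$
Let $A_<$ be the part of $A$ with eigenvalues below $s$. Suppose first that $\|A_<\|_F>n^{1/2+\delta/4}s$. Lemma 5.1 with $S=A_<^2$ then gives $X^\top A_<^2X\succeq\frac12\|A_<\|_F^2I$ w.o.p., which implies (5.17).

Otherwise, Lemma 5.1 gives $\|X^\top A_<X-(\operatorname{tr}A_<)I\|\le n^{1+\delta/3}s$ w.o.p. If (5.17) fails at $i$, then $A\preceq A_<+A^2/s$ yields
$$\operatorname{tr}A_<-n^{1+\delta/3}s\le\mu_n\le\mu_i\le\operatorname{tr}A_<+2n^{1+\delta/3}s.$$
Also $\eta=|w|\sqrt{d\ell}\le ns$. So at least $n^{1-\delta}$ eigenvalues lie within $R=4n^{1+\delta/3}s$ of $E$.

Put $\hat z=E+iR$. We have $|\hat w|\le R/\hat\ell$ by the definition of $\hat\ell$, and $|w-\hat w|\le2R/\hat\ell$ by (5.6). Hence $\hat\ell\le3R/|w|=12n^{1-5\delta/3}$. By Lemma 5.4 at $\hat z$, w.o.p. the number of eigenvalues within $R$ of $E$ is at most $2R\operatorname{Im}m(\hat z)=o(n^{1-\delta})$. This contradiction proves (5.17).

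*Step 2: integration by parts.* Evaluate all resolvents at $z$, and put
$$\mathcal G=\begin{pmatrix}-Q/(\sqrt n|w|)&WG\\GW^\top&\sqrt n|w|\,G\end{pmatrix},\qquad Z=\|\mathcal G\|_F^2,\qquad Z_0=\frac{n^{1+\delta}}d\ge1.$$
By Lemma 5.4 and the Ward identity, $Z\le Z_0$ w.o.p. By (5.2),
$$d\mathcal G=-\mathcal G\begin{pmatrix}0&dX\\dX^\top&0\end{pmatrix}\mathcal G.$$
So the Jacobian of $X\mapsto\mathcal G$ has Hilbert–Schmidt norm at most $CZ$, and $\|\nabla Z\|_F\le CZ^{3/2}$.

Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The vector field $\Xi=\chi_0(Z/Z_0)\,W\operatorname{Im}G$ satisfies $\|\Xi\|_F+\|D\Xi\|_{HS}\le CZ_0$.

Put $\varrho=n^{-10\delta}\eta$. Choose a smooth function $\phi$ supported in $[E-\eta,E+\eta]$ such that $|\phi|\le C\varrho$, $\phi'=1$ on $[E-\varrho,E+\varrho]$, and $\phi'\ge-C\varrho/\eta$ everywhere. Let $F=\operatorname{tr}\phi(K)$. On the support of $\Xi$,
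$$|F|\le C\varrho\eta^2\|G\|_F^2\le C\varrho n^{2\delta}.$$
Let $X''$ be the Gaussian component of $X$. Integration by parts in $X''$ gives
$$\mathbb E\langle\nabla F,\Xi\rangle=\mathbb E\big[F\big(s_0^{-1/2}\langle X'',\Xi\rangle-\operatorname{div}\Xi\big)\big].$$
The factor multiplying $F$ has second moment at most $s_0^{-1}\mathbb E\|\Xi\|_F^2+\mathbb E\|D\Xi\|_{HS}^2$, by [18, Proposition 1.3.1]. Thus $\mathbb E\langle\nabla F,\Xi\rangle\le C\varrho n^{2\delta}Z_0$.

On the other hand, $\nabla F=2W\phi'(K)$, so
$$\langle\nabla F,\Xi\rangle=2\chi_0(Z/Z_0)\sum_i\phi'(\mu_i)\frac{\eta\|W\mathbf u_i\|^2}{|\mu_i-z|^2}.$$
Since $\sum_i\|W\mathbf u_i\|^2/|\mu_i-z|^2=\|WG\|_F^2\le Z$, the negative terms contribute at least $-C\varrho Z_0$. If the event in the lemma occurs together with (5.17) and $Z\le Z_0$, then the positive terms contribute at least $ns^2/\eta$. The probability of this is therefore at most
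$$\frac{C\varrho n^{2\delta}Z_0\,\eta}{ns^2}=Cn^{-3\delta}\frac{\eta^2}{d|w|^2}=Cn^{-2\delta}.\qquad∎$$

**Lemma 5.7.** *Let $\varepsilon\in(0,1/2]$, $M\le n^{1-\varepsilon}$, $\gamma=\varepsilon/6$ and $\delta\le\gamma$. Suppose that $\alpha_M\ge n^\gamma|w|$ or $\theta^2\ge n^{-\gamma}$ at the reference point of $E$. Then $N(E/n)\ge M$ w.o.p.*

*Proof.* Suppose first that $\alpha_M\ge n^\gamma|w|$. Let $A_<$ be the part of $A$ with eigenvalues below $2|w|$. Since $\kappa\le n$, we have $\|A_<\|_F\le3\sqrt n|w|$. By (5.5),
$$|z-\operatorname{tr}A_<|\le n|w|+\sum_{\alpha_l<2|w|}|f_l|^2|w-\alpha_l|+|w|\sum_{\alpha_l\ge2|w|}|f_l|\le4n|w|,$$
where we used $|f_l|\ge2/3$ in the last sum.

Now $K\succeq X^\top A_<X+\alpha_MX^\top U_MU_M^\top X$. By Lemma 5.1, $U_M^\top XX^\top U_M\succeq\frac n2I$ w.o.p., and
$$\mu_M\ge\operatorname{tr}A_<-O_\prec(n|w|)+n\alpha_M/2>E.$$

Suppose next that $\alpha_M<n^\gamma|w|$ and $\theta^2\ge n^{-\gamma}$. Then $d=\ell/\theta^2\le n^{2\gamma}$. Fewer than $M$ indices have $\alpha_l\ge n^\gamma|w|$, and each of them contributes at most $2$ to $\kappa=n-d$. The other indices therefore contribute at least $n/2$. Hence
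$$\sum_l(\operatorname{Im}f_l)^2=\sum_l|f_l|^2\frac{(\operatorname{Im}w)^2}{|w-\alpha_l|^2}\ge\frac{n^{1-3\gamma}}8.$$
Put $R=n^{1-4\gamma}|w|\ge\eta$, and let $\hat z$ be $E+iR$ or $E+R+iR/2$. By (5.6), $|\hat w-w|\le Cn^{-\gamma}|w|=o(\operatorname{Im}w)$.

Let $\rho=\operatorname{Im}(-1/w)$, so that $R\rho\ge n^{1-5\gamma}$. By Lemma 5.4, w.o.p. $\operatorname{Im}m(\hat z)=(1+o(1))\rho$ at both points. The eigenvalues $\mu_i\le E$ contribute at most $\frac12\operatorname{Im}m(E+iR)$ to $\operatorname{Im}m(E+R+iR/2)$. Each of the other eigenvalues contributes at most $2/R$. Thus $N(E/n)\ge R\rho/5\ge M$. ∎

### 5.2 Proof of Theorem 3.1

We first prove a bound that serves for both theorems. Suppose that $\tilde x$ has a Gaussian component, $M\le n-2n^{1-\delta}$ and $r\le n^\delta$. Put $E_s=nt_s$ and $\mathbf N=(N(t_s)\wedge M)_{s\le r}$. We claim that
$$d_{TV}(\mathbf N,\tilde{\mathbf N})\le Cn^{-\delta}+Cn^{C_1\delta}\Big(n^{-1/2}+|\mathbb Ex^3-\mathbb E\tilde x^3|\,\theta_*+|\mathbb Ex^4-\mathbb E\tilde x^4|\,\Gamma_*\Big).\tag{5.18}$$

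Choose smooth functions $\varphi$ and $\varphi_+$ with values in $[0,1]$. Let $\varphi$ equal $1$ on $[-1/8,1/8]$ and vanish outside $(-1/4,1/4)$. Let $\varphi_+$ equal $1$ on $[-1/4,\infty)$ and vanish on $(-\infty,-1/2]$. For $E>0$, define
$$\psi_j(E)=\varphi(\mathcal N(E)-j)\,\varphi(C_0V(E))\quad(0\le j<M),\qquad \psi_M(E)=\varphi_+(\mathcal N(E)-C_0V(E)-M).$$
These functions have disjoint supports, and (5.13) gives $\psi_j(E)\le\mathbf 1\{N(E/n)\wedge M=j\}$. Equality holds for all $j$ if
$$C_0V(E)\le1/8\qquad\text{or}\qquad N(E/n)\ge M+2C_0V(E).\tag{5.19}$$

We check that (5.19) holds for $\tilde X$ with probability at least $1-Cn^{-2\delta}$. We may assume that $\eta\operatorname{Im}m(z)\le2n^\delta$ and that the event of Lemma 5.6 does not occur. If no eigenvalue lies within $n^{-10\delta}\eta$ of $E$, then
$$V(E)\le2n^{-2\delta}\eta\operatorname{Im}m(z)\le4n^{-\delta},$$
so the first alternative holds. Otherwise, such an eigenvalue has index above $n-n^{1-\delta}$. At most $4n^\delta$ eigenvalues lie within $\eta$ of $E$, so $N(E/n)\ge n-n^{1-\delta}-4n^\delta$. As $V(E)\le2n^\delta$, the second alternative holds.

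For $\mathcal S\subset\{0,\dots,M\}^r$, put $\Phi=\sum_{(j_s)\in\mathcal S}\prod_s\psi_{j_s}(E_s)$. The supports are disjoint, so the partial derivatives of $\Phi$ are bounded as Lemma 5.5 requires. Moreover,
$$\mathbb P(\mathbf N\in\mathcal S)\ge\mathbb E\Phi(X),\qquad \mathbb E\Phi(\tilde X)\ge\mathbb P(\tilde{\mathbf N}\in\mathcal S)-Crn^{-2\delta}.$$
Lemma 5.5 and a supremum over $\mathcal S$ give (5.18).

It remains to remove the Gaussian component. Let $m_3$ and $m_4$ be the common third and fourth moments. We have
$$m_4-m_3^2-1=\mathbb E(x^2-m_3x-1)^2.$$
If this is zero, then $x$ and $\tilde x$ have the same two-point law, and there is nothing to prove.

Every pair $(a_3,a_4)$ with $a_4>1+a_3^2$ is the pair of third and fourth moments of a bounded standardized variable. To construct one, put $q=1/(a_4-a_3^2)$ and let $y$ be a standardized two-point variable with third moment $a_3\sqrt q$. Take $y/\sqrt q$ with probability $q$, and $0$ otherwise.

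The condition $a_4>1+a_3^2$ is open. So if $m_4>1+m_3^2$ and $s_0$ is small, we can choose a bounded $x'$ such that $\sqrt{1-s_0}\,x'+\sqrt{s_0}\,x''$ has moments $0,1,m_3,m_4$. Compare both $x$ and $\tilde x$ with this law by (5.18). Choose $\delta\le1/10$ with $(C_1+1)\delta\le1/2$. The theorem follows with $c=\delta/2$, after enlarging $C$ to cover small $n$. ∎

### 5.3 Proof of Theorem 3.2

Let $\gamma=\varepsilon/6$ and $\delta\le\gamma$. Consider a threshold $t_s$ for which $E_s=nt_s$ satisfies the hypothesis of Lemma 5.7. For it, $N(t_s)\wedge M=M$ w.o.p. under every entry law in use, so it may be discarded. At the reference points of the remaining thresholds,
$$\theta^2<n^{-\gamma},\qquad \alpha_M<n^\gamma|w|.$$

In case (i), if $\mathbb Ex^4=1$, then both entries are symmetric signs and there is nothing to prove. Otherwise, the construction in Section 5.2 gives a law with a Gaussian component and moments $0,1,0,\mathbb Ex^4$. Compare both entry laws with it. The right side of (5.18) is at most $Cn^{-\delta}+Cn^{C_1\delta-\gamma/2}$.

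In case (ii), compare both entry laws with the standard normal law. For $l>L$ we have $\alpha_l\le n^{\gamma-\varepsilon}|w|\le|w|/2$, and hence $\sum_{l>L}|f_l|^2\le4n^{1-\varepsilon+2\gamma}$. By Cauchy–Schwarz,
$$\sum_a\Big|\sum_{l\le L}f_lU_{al}^2\Big|^2\le\kappa\max_a\|U_L^\top e_a\|^2\le n^{1-\varepsilon}.$$
Thus $\Gamma_*\le Cn^{-\gamma}$, and the right side of (5.18) is again at most $Cn^{-\delta}+Cn^{C_1\delta-\gamma/2}$.

In both cases, the theorem follows with $c=\delta=\gamma/(2C_1+2)$. ∎
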